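# Limits of Approximate Label Weights in Risk-Consistent Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-consistent (RC) method for learning from label proportions weights each candidate label by its posterior probability given the class counts of its bag. For large bags this posterior is approximated, and we determine how much of the guarantee an approximation can keep. For two classes and i.i.d. bags of size $K$, we study the update of one instance when the others are predicted correctly. A weighting rule then has a *gain*, which measures its response to the true label, and an *error*, which is its bias divided by its gain. The exact weights have gain $\Theta(1/K)$ and no error. Among all approximations of the count probability based on the mean prediction, including randomized ones, the best gain at a small error $\varepsilon$ is $\Theta(1/(K\log(1/\varepsilon)))$ for $K\ge1/\varepsilon$. Among all rules that rescale the classes by factors shared within a bag, it is $\Theta(\varepsilon/K)$ for $K\ge1/\varepsilon^2$. We also show that, with unlimited data and an unrestricted model, the multinomial approximation and optimal transport pseudo-labels with unit regularization can learn a wrong classifier for every sufficiently large $K$. For the latter, we obtain the large-bag limit in closed form for any number of classes and any finite distribution of full support.

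## 1. Introduction

In learning from label proportions (LLP), an instance classifier is trained on bags for which only the class counts are known. Kobayashi, Mukuta, and Harada (2022) showed that the supervised risk equals a weighted risk over bags, where the weight of a label is its posterior probability given the bag and its counts. Their RC method alternates between computing these weights from the current predictions and fitting the model to them.

Enumerating the label assignments is expensive. They therefore also proposed RC-approx, which estimates the probability of the counts from the mean prediction of the other instances. This approximation is exact for $K=2$. A later version of their paper leaves an approximation with provable guarantees as future work. Pseudo-labels obtained by optimal transport (OT) are another inexpensive substitute for the posterior (Dulac-Arnold et al., 2019; Liu et al., 2021).

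One might expect these substitutes to be harmless for large bags, where their bias is typically only of order $1/K$. However, the influence of an instance's true label on its exact weight is also of order $1/K$. The ratio of these two quantities determines where training stops. In this study, we ask how small that ratio can be made.

Our contributions are as follows:

- For two classes and large i.i.d. bags, we determine, up to constant factors, the optimal trade-off between gain and error for mean-based rules and for shared rules. In neither family can the error vanish at a gain comparable to that of the exact weights. Using the variance as well as the mean of the other labels removes this obstruction.
- We give a distribution on which population RC-approx, in its multinomial form, has excess classification error $1/30$ for all sufficiently large $K$.
- For finite distributions of full support, we compute the large-bag limit of population training with OT weights at unit regularization. Its worst-case excess cross-entropy is exactly $\log 2$.

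## 2. Formulations and Related Studies

### 2.1. Risk-Consistent Label Weights

A bag $X=(X^{(1)},\dots,X^{(K)})$ comes with the multiset $S$ of its labels, which belong to $C$ classes. The instance–label pairs are i.i.d. Let $p(y|x)$ be the true class probability and $q(y|x)$ the current prediction. The RC weight of label $y$ for the first instance is

$$w(y)\propto q(y|X^{(1)})\,P_q(S\setminus y\mid X\setminus X^{(1)}),\tag{1}$$

where $P_q$ draws the other labels independently from $q$. When $q=p$, we have $\mathbb E[w(y)|X^{(1)}=x]=p(y|x)$. This identity gives risk consistency.

With unlimited data and an unrestricted model, minimizing the weighted cross-entropy gives the update

$$q_{i+1}(y|x)=\mathbb E[w(y)\mid X^{(1)}=x],\tag{2}$$

where $w$ is computed from $q_i$. We call (2) *population training*.

### 2.2. Approximate Label Weights

For labels in $\{0,1\}$, we identify predictions and weights with their values at class 1. Let $q$ be the prediction for the first instance, $s$ the sum of the other $K-1$ predictions, and $N$ the count of class 1. Replacing $P_q$ in (1) by any approximation gives

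$$w=\frac{qt}{qt+1-q}\tag{3}$$

for a multiplier $t\in[0,\infty]$. We consider two families of rules. Both may depend on $K$ and use independent randomness, and neither is subject to any regularity or computational restriction.

**Mean-based rules.** Here $t$ is a function of $(s,N)$. This family contains RC-approx at every temperature. The softmax formula in the first version of Kobayashi et al. (2022) depends on $S$ only through the classes that are present. Their later version uses a multinomial approximation, which gives

$$t=\frac{N}{K-N}\cdot\frac{1-\bar q}{\bar q},\qquad \bar q=\frac{s}{K-1}.\tag{4}$$

**Shared rules.** Here $t$ is a function of $N$ and the multiset of all $K$ predictions, so it is common to all instances of the bag. This family contains PRODEN (Lv et al., 2020). It also contains the OT weights, which for any $C$ solve

$$\min_{w_1,\dots,w_K}\ \sum_{k=1}^K\mathrm{KL}\big(w_k\,\|\,q(\cdot|X^{(k)})\big)\quad\text{subject to}\quad\sum_{k=1}^K w_k=\text{the class counts}.\tag{5}$$

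This is entropic OT with cost $-\log q$ and unit regularization, the value at which the solution has the form (3). We do not treat other values.

### 2.3. Related Studies

Guarantees for LLP have mainly concerned proportion matching and debiased losses (Busa-Fekete et al., 2023; 2025; Li et al., 2024). Scott and Zhang (2020) and Li et al. (2024) showed that proportion matching can fail over a restricted hypothesis class. Ma et al. (2026) avoid the count likelihood by matching moments. These studies do not analyze approximations of (1).

Baručić and Kybic (2022) use the exact weights in an EM algorithm and compare it with the normal approximation of Rosenman and Viswanathan (2018). Approximating a conditioned product law by a rescaled one goes back to Hájek (1964). To our knowledge, neither the trade-offs of Section 3 nor the limits of Section 4 were previously known.

Several of our tools are classical. The accumulation of a small bias per group resembles the phenomenon of Neyman and Scott (1948), and the need to leave an instance out of its own correction resembles that of Thouless et al. (1977). Our use of polynomials and signed mixtures is in the spirit of Lepski et al. (1999). Lemma A.1 uses the Bernoulli part decomposition (McDonald, 1979), and Lemma E.1 is the argument of Csiszár and Tusnády (1984).

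## 3. Limits of Approximate Label Weights

This section concerns two classes. Its impossibility results also apply to multiclass rules, by restricting them to data supported on two classes.

### 3.1. Bias and Gain

A *background* is a distribution $\nu$ on $[0,1]$ with $\int p(1-p)\,d\nu\ge1/100$. The other $K-1$ instances have i.i.d. predictions drawn from $\nu$, and these predictions equal their true class probabilities. Let $\mathbb E_y$ denote expectation when the first instance has prediction $q$ and label $y$. Define the bias and the gain by

$$B(\nu,q)=q\,\mathbb E_1w+(1-q)\,\mathbb E_0w-q,\qquad\Gamma(\nu,q)=\mathbb E_1w-\mathbb E_0w.$$

Risk consistency means $B=0$. This condition alone is insufficient, because it holds for the rule $w=q$, which ignores the labels. If the true probability of the first instance is $p$, its expected weight is

$$q+B+\Gamma\,(p-q).\tag{6}$$

Thus $\Gamma$ measures the speed of learning, and $q$ is stationary when $q-p=B/\Gamma$.

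For $\gamma>0$, we call a rule a **$(\gamma,\varepsilon)$-rule** if

$$\Gamma(\nu,q)\ge\gamma\quad\text{and}\quad|B(\nu,q)|\le\varepsilon\,\Gamma(\nu,q)$$

for every background $\nu$ and every $q\in[1/4,3/4]$. The exact weights have $B=0$ and $\Gamma=\Theta(1/K)$ (Proposition 3.3). Below, $\varepsilon_0>0$ and all implied constants are absolute.

### 3.2. Mean-Based Rules

**Theorem 3.1.** *Let $0<\varepsilon\le\varepsilon_0$ and $K\ge1/\varepsilon$. Every mean-based $(\gamma,\varepsilon)$-rule satisfies*

$$\gamma=O\!\left(\frac1{K\log(1/\varepsilon)}\right).$$

*A randomized mean-based rule attains this order.*

In particular, for fixed $\kappa>0$ and large $K$, no choice of the approximate count probability has both gain $\kappa/K$ and error below $e^{-O(1/\kappa)}$.

The proof is in Appendix A. The mean prediction reveals neither the variance nor the skewness of the count. A small error at both signs of the skewness forces the gain to be almost independent of the variance. Using a signed mixture of backgrounds, we then extrapolate to a fictitious variance of order $K\log(1/\varepsilon)$, where a Cramér–Rao argument bounds the gain.

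### 3.3. Shared Rules

**Theorem 3.2.** *Let $0<\varepsilon\le\varepsilon_0$ and $K\ge1/\varepsilon^2$. Every shared $(\gamma,\varepsilon)$-rule satisfies*

$$\gamma=O(\varepsilon/K).$$

*A deterministic shared rule attains this order.*

The proof is in Appendix B. Fluctuations of a common multiplier pull different predictions toward each other by an amount proportional to its variance. The gain is at most proportional to its standard deviation.

### 3.4. Approximation Using the Variance

Let $\sigma^2=\sum_{k\ge2}q_k(1-q_k)$, where $q_k$ is the prediction for instance $k$. A normal approximation of the count of the *other* instances gives

$$\log t=\frac{N-s-1/2}{\sigma^2},\tag{7}$$

with $t=1$ if $\sigma=0$. All $K$ weights can be computed in $O(K)$ time.

**Proposition 3.3.** *For $K\ge2$, the exact weights form a $(3/(4K),0)$-rule, and their gain is $O(1/K)$. For large $K$, rule (7) is a $(1/(2K),O(1/K))$-rule.*

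Rule (7) both omits the instance itself and uses the variance. Theorems 3.1 and 3.2 show that neither feature suffices alone.

The theorems concern the posterior form (3). For example, the additive correction $w=q+q(1-q)(N-s-q)/K$, a form of proportion matching, has no bias and has gain $q(1-q)/K$. It belongs to neither family.

## 4. Limits of Population Training

Section 3 concerns one update of one instance. We now follow the whole iteration (2) for the two approximations (4) and (5).

**Theorem 4.1.** *Let $\mathcal X=\{a,b\}$, with $P(a)=1/3$, $p(1|a)=9/20$, and $p(1|b)=3/40$. Initialize the weights with the bag proportions and run population training with (4). For all sufficiently large $K$, every iterate after the first $O(K)$ rounds has excess classification error $1/30$.*

For OT, the limit can be found in general. Draw a label from $p(\cdot|x)$. Then repeat the following step $j$ times: draw an instance from the class of the current label, and draw a new label for that instance. Denote the law of the final label by $p^{(j)}(\cdot|x)$.

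**Theorem 4.2.** *Let $\mathcal X$ be finite, let $C\ge2$, and suppose that $p(x,y)>0$ for all $x,y$. From any positive initial prediction, population training with (5) converges to some $q^K$. As $K\to\infty$, every such limit converges to*

$$q^\infty=\sum_{j\ge0}\frac1{2^{2j+1}(j+1)}\binom{2j}{j}\,p^{(j)}.\tag{8}$$

*Moreover, $q^\infty\ne p$ unless the instance and its label are independent. The supremum of $\mathbb E_x\mathrm{KL}(p\|q^\infty)$ over all such distributions and all $C$ is $\log2$.*

Equivalently, training replaces each canonical correlation $\sin\theta$ between the instance and its label by $\tan(\theta/2)$. Weak dependence is therefore halved, however large the bags are.

For two classes, let $\pi=\mathbb E\,p(1|X)$ and $r=\operatorname{Var}(p(1|X))/(\pi(1-\pi))$. Then (8) becomes

$$q^\infty(1|x)=\pi+\frac{p(1|x)-\pi}{1+\sqrt{1-r}}.$$

If $P(a)=1/5$, $p(1|a)=0.7$, and $p(1|b)=0.1$, this gives $q^\infty(1|a)\approx0.484$. For all sufficiently large $K$, the learned classifier has error $0.22$, whereas the Bayes error is $0.14$.

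## 5. Conclusion

For two classes and large bags, we determined how far mean-based and shared label weights can be improved. Reducing the error to $\varepsilon$ costs a factor of order $\log(1/\varepsilon)$ in gain for the former and $1/\varepsilon$ for the latter. The multinomial and OT approximations are inconsistent even at the population level. Using the variance of the other labels restores the order of the exact gain with vanishing error. We have not proved global convergence for this last rule.

## A. Proof of Theorem 3.1

Write $\bar{\mathbb E}=(\mathbb E_1+\mathbb E_0)/2$ and $\Delta=(\mathbb E_1-\mathbb E_0)/2$.

**Lemma A.1.** *Suppose that the other instances are independent, not necessarily identically distributed, and correctly predicted. Let $V=\sum_{k\ge2}\mathbb E\,q_k(1-q_k)$. Every bounded function $F$ of the predictions, $N$, and independent randomness satisfies*

$$(\Delta F)^2\le\bar{\mathbb E}F^2/(2V).$$

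*Proof.* Generate label $k$ by a fair coin with probability $2\min(q_k,1-q_k)$, and otherwise set it to its more likely value. The number $L$ of coins is a sum of independent indicators, and $\mathbb EL\ge2V$.

Condition on the predictions and on which labels are coins. Under $\bar{\mathbb E}$, the count is a constant plus $Z\sim\mathrm{Bin}(L+1,1/2)$. The density of $\Delta$ with respect to $\bar{\mathbb E}$ is $(2Z-L-1)/(L+1)$, whose second moment is $1/(L+1)$. The claim follows from Cauchy–Schwarz and

$$\mathbb E\frac1{L+1}=\int_0^1\mathbb E\,\omega^L\,d\omega\le\int_0^1e^{-(1-\omega)\mathbb EL}\,d\omega\le\frac1{2V}.\qquad\square$$

### A.1. The Bound on the Gain

Fix a mean-based $(\gamma,\varepsilon)$-rule. Put $u=(t-1)/(t+1)\in[-1,1]$ and $g=u/(1-u^2/4)$. Then

$$u^2\le ug\le\tfrac43u^2,\qquad g^2\le\tfrac43ug,\qquad|g-u|\le u^2.$$

**Lemma A.2.** *For every background, and hence for every probability mixture of backgrounds,*

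$$\Delta u\ge\gamma,\quad\bar{\mathbb E}u^2=O(1/K),\quad\bar{\mathbb E}u=O(\varepsilon/K),\quad\bar{\mathbb E}(ug)-\Delta g=O(\varepsilon/K).$$

*Proof.* For $q=(1+r)/2$, formula (3) reads $w=q+\frac{1-r^2}2\frac u{1+ru}$. The law of $u$ under $\mathbb E_y$ does not depend on $q$, and

$$B=\frac{1-r^2}2(\bar{\mathbb E}+r\Delta)\frac u{1+ru},\qquad\Gamma=(1-r^2)\,\Delta\frac u{1+ru}.$$

Taking $r=0$ gives $\Delta u\ge\gamma$ and $|\bar{\mathbb E}u|\le2\varepsilon\Delta u$.

At $r=\pm1/2$, the difference of the biases is $\frac38(\Delta g-\bar{\mathbb E}(ug))$, and the sum of the gains is $\frac32\Delta g$. Therefore

$$|\Delta g-\bar{\mathbb E}(ug)|\le4\varepsilon\,\Delta g.$$

Lemma A.1 now gives $(\Delta g)^2=O(\bar{\mathbb E}(ug)/K)=O(\Delta g/K)$. Thus $\Delta g$, $\bar{\mathbb E}(ug)$, and $\bar{\mathbb E}u^2$ are $O(1/K)$. Applying Lemma A.1 to $u$ gives $\Delta u=O(1/K)$, and the claims follow. $\square$

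Let $M=K-1$, which is large when $\varepsilon_0$ is small, and let $z=(N-s-1/2)/\sqrt M$. Let $\mathcal W$ consist of the pairs $(s,N)\in\frac13\mathbb Z\times\mathbb Z$ with $s/M\in[0.4,0.6]$ and $|z|\le\log M$. Fix a smooth probability density $\alpha$ supported on $[0.45,0.55]$. Write $\phi_v$ for the centered normal density of variance $v$, and put $\phi_*=\phi_{1/15}$.

**Lemma A.3.** *For each $v\in[1/45,2/45]$, there is a function $\tilde\phi_v=\phi_v+O(M^{-0.1}\phi_*)$ with the following property. For each $\theta\in\{1/3,2/3\}$, there is a mixture of backgrounds under which, given the label $y$, the pair $(s,N)$ lies outside $\mathcal W$ with probability $O(M^{-10})$. On $\mathcal W$, its mass function is*

$$\frac{\alpha(s/M)}{3M^{3/2}}\left\{\tilde\phi_v(z)-\frac{(y-\frac12)\phi_v'(z)+\frac{(1-2\theta)v}6\phi_v'''(z)}{\sqrt M}\right\}+O\big(M^{-2.1}\phi_*(z)\big).\tag{9}$$

*There is also a mixture whose mass function on $\mathcal W$ is $\Omega(M^{-3/2}\phi_*(z))$.*

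*Proof.* We use backgrounds on $\{0,\theta,1\}$ with mass $h$ at $\theta$ and mean $\pi$. They satisfy $\int p(1-p)\,d\nu=2h/9$.

Give $(h,\pi)$ the density $\rho=\beta(h)\alpha(\pi)$, where $\beta$ is a fixed smooth bump rescaled to width $M^{-0.1}$ and centered at $9v/2$. All these parameters define valid backgrounds, and the derivatives of $\rho$ up to order two are $O(M^{0.3})$. Hoeffding's inequality bounds the probability outside $\mathcal W$.

Let $j$ be the number of predictions equal to $\theta$. The pair $(j,s)$ determines the numbers $J=(J_0,J_\theta,J_1)$ of the three predictions. The Dirichlet integral gives

$$P(J)=\frac{\mathbb E\,\rho(\mathrm{Dir}(J+1))}{(M+1)(M+2)}=M^{-2}\big\{\beta(j/M)\alpha(s/M)+O(M^{-0.7})\big\}.\tag{10}$$

The second equality is Taylor's theorem, since the Dirichlet vector has mean $J/M+O(1/M)$ and variance $O(1/M)$.

Values $j/M\notin[0.05,0.25]$ have probability $e^{-\Omega(M)}$, which is absorbed by the error in (9). For the remaining values, put $v'=2j/(9M)\in[1/90,1/18]$. Given $J$ and $y$, the variable $N-s-y$ is a centered $\mathrm{Bin}(j,\theta)$ variable. By Stirling's formula, uniformly on $\mathcal W$, the probability of $N$ is

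$$M^{-1/2}\left\{\phi_{v'}(z)-\frac{(y-\frac12)\phi_{v'}'(z)+\frac{(1-2\theta)v'}6\phi_{v'}'''(z)}{\sqrt M}+O\!\left(\frac{(1+z^6)\phi_{v'}(z)}M\right)\right\}.\tag{11}$$

In this range of $v'$, every fixed polynomial times $\phi_{v'}$ is $O(\phi_*)$.

For fixed $s$, the possible $j$ form one residue class modulo 3. We multiply (10) by (11) and sum over this class. Replacing the Riemann sum by its integral costs $O(M^{-2.4}\phi_*)$. The leading term gives $\tilde\phi_v=\int\beta(h)\phi_{2h/9}\,dh$, which does not depend on $\theta$. In the terms divided by $\sqrt M$, replacing $v'$ by $v$ costs $O(M^{-2.1}\phi_*)$. This proves (9).

For the last claim, take $\theta=1/3$ and $(h,\pi)$ uniform on $[0.32,0.36]\times[0.3,0.7]$. The first equality in (10) gives $P(J)=\Omega(M^{-2})$ when $j/M\in[0.33,0.35]$ and $s/M\in[0.4,0.6]$. Here $v'>1/15$, so Stirling's formula bounds the binomial probability below by $\Omega(M^{-1/2}\phi_*(z))$. Summing over $j$ proves the claim. $\square$

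The next lemma expresses a wide nonnegative function through narrow normal densities.

**Lemma A.4.** *For every integer $d\ge1$, there is a positive function $\psi=\sum_kc_k\phi_{v_k}$, with all $v_k\in[1/45,2/45]$, such that*

$$\sum_k|c_k|=O(9^d),\qquad\sum_kc_k=\Omega(\sqrt d),\qquad\frac{\psi'(z)^2}{\psi(z)}=O\big(d^{-1}e^{-45z^2/(4d)}\big).$$

*Proof.* Let $\Lambda(\omega)=d^{-2}\,\mathbb E(Z-d)_+^2$, where $Z\sim\mathrm{Bin}(2d,\omega)$. This polynomial is positive on $(0,1]$. It has only monomials of degrees $d+1,\dots,2d$, and its coefficients have absolute sum at most $9^d$.

The second differences of $(k-d)_+^2$ lie in $[0,2]$, so $0\le\Lambda''\le8$ on $[0,1]$. Since $\Lambda(0)=\Lambda'(0)=0$, integration gives $(\Lambda')^2\le16\Lambda$. Since $\Lambda(1)=1$, it follows that $\Lambda'\le4$, and hence $\Lambda\ge1/2$ on $[7/8,1]$.

Set $\omega(z)=e^{-45z^2/(4d)}$ and $\psi=\Lambda\circ\omega$. Then $\omega^k=\sqrt{2\pi v_k}\,\phi_{v_k}$ with $v_k=2d/(45k)$, which gives the representation and the first bound. Next, $\sum_kc_k=\int\psi=\Omega(\sqrt d)$. Finally, $(\psi')^2/\psi\le16(\omega')^2=O(\omega/d)$. $\square$

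We now prove the bound. For a function $F$ of $u$ and a function $\psi$ of $z$, define

$$\langle F,\psi\rangle=\sum_{\mathcal W}\frac{\alpha(s/M)}{3M^{3/2}}\,\psi(z)\,\mathbb E[F|s,N],\qquad\|F\|_*=\sum_{\mathcal W}\frac{\phi_*(z)}{M^{3/2}}\,\mathbb E\big[|F|\,\big|\,s,N\big].$$

The conditional expectations involve only the randomness of the rule. Lemma A.2 and the last claim of Lemma A.3 give $\|u^2\|_*=O(1/M)$. By Cauchy–Schwarz, $\|u\|_*=O(M^{-1/2})$.

Put $G(v)=-\frac12\sqrt M\,\langle u,\phi_v'\rangle$. Under the mixture in (9), each of the following holds up to $O(M^{-0.1})$:

$$M\Delta u=G(v),\qquad M\Delta g=G(v),\qquad M\bar{\mathbb E}(ug)=M\langle ug,\phi_v\rangle,$$

$$M\bar{\mathbb E}u=M\langle u,\tilde\phi_v\rangle-\frac{(1-2\theta)v}6\sqrt M\,\langle u,\phi_v'''\rangle.$$

For the second relation, we used $|g-u|\le u^2$.

Let $\eta=\varepsilon+M^{-0.1}=O(\varepsilon^{0.1})$. Subtract the last relation for the two values of $\theta$. Lemma A.2 gives $\sqrt M\langle u,\phi_v'''\rangle=O(\eta)$. Since $\partial_v\phi_v=\phi_v''/2$, this means $G'(v)=O(\eta)$.

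With $G_0=G(1/45)$, Lemma A.2 therefore yields, uniformly in $v$,

$$G(v)=G_0+O(\eta),\qquad M\langle ug,\phi_v\rangle=G_0+O(\eta),\qquad M\gamma\le G_0+O(\eta).\tag{12}$$

Take $\psi$ from Lemma A.4 with $d=\lfloor\log(1/\varepsilon)/50\rfloor$, and let $m=\sum_kc_k$. Then $9^d\eta=O(\varepsilon^{0.05})$. By linearity and (12), both

$$-\tfrac12\sqrt M\,\langle u,\psi'\rangle\quad\text{and}\quad M\langle ug,\psi\rangle$$

equal $G_0m+O(\varepsilon^{0.05})$. Since $\psi>0$ and $u^2\le ug$, Cauchy–Schwarz gives

$$M\langle u,\psi'\rangle^2\le M\langle ug,\psi\rangle\,\langle1,(\psi')^2/\psi\rangle=M\langle ug,\psi\rangle\cdot O(d^{-1/2}).$$

Hence $G_0m\le O(d^{-1/2}+\varepsilon^{0.05})$, and so $G_0\le O(1/d)$. The last inequality in (12) gives $\gamma=O(1/(K\log(1/\varepsilon)))$. $\square$

### A.2. A Rule Attaining the Bound

Fix an odd function $\zeta:\mathbb R\to[-1,1]$ with three bounded continuous derivatives and with $\zeta(x)=x$ for $|x|\le1/2$. Let $a^2=c/(K\log(1/\varepsilon))$ for a small constant $c$. Choose $u=\pm a$ with probabilities

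$$\tfrac12\big\{1\pm\zeta\big(2a(N-s-\tfrac12)\big)\big\},$$

and set $t=(1+u)/(1-u)$.

Let $\xi=\sum_{k\ge2}(Y^{(k)}-q_k)$ and $\chi(x)=\zeta(2ax)-2ax$. Then

$$\mathbb E_y[u/a]=(2y-1)a+e_y,\qquad e_y=\mathbb E\,\chi(\xi+y-\tfrac12).$$

The function $\chi$ is odd and vanishes for $|x|\le1/(4a)$. Moreover, $\chi'=O(a)$ and $\chi'''=O(a^3)$. By Hoeffding's inequality, any signed partial sum of the terms of $\xi$ exceeds $1/(4a)-1$ in absolute value with probability at most $\delta=2e^{-1/(128Ka^2)}$. Hence $e_y=\mathbb E\chi(\xi)+O(a\delta)$.

Now replace the terms of $\xi$ by their negatives one at a time, as in Lindeberg's method. The first two moments are unchanged, so Taylor's theorem gives

$$2|\mathbb E\chi(\xi)|=|\mathbb E\chi(\xi)-\mathbb E\chi(-\xi)|=O(Ka^3\delta)=O(a\delta).$$

For small $c$, it follows that $|e_y|\le a\varepsilon$.

Let $w_\pm$ be the two possible weights. For $q\in[1/4,3/4]$, we have $w_+-w_-\ge3a/4$. If $e_0=e_1=0$, then $w$ is the exact posterior given $u$, and its bias is zero. In general, therefore,

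$$|B|\le(w_+-w_-)\,a\varepsilon/2,\qquad\Gamma\ge(w_+-w_-)\,a(1-\varepsilon).$$

This is an $(a^2/2,\varepsilon)$-rule. $\square$

## B. Proof of Theorem 3.2

Fix a shared $(\gamma,\varepsilon)$-rule. Let $h_-$ and $h_+$ be the values of

$$\frac{w-q}{q(1-q)}=\frac{t-1}{1+q(t-1)}$$

at $q=1/4$ and $q=3/4$, for the same $t$. Direct calculation gives

$$h_--h_+=\tfrac12h_-h_+,\qquad h_\pm^2\le3h_-h_+,\qquad|h_\pm|\le4.$$

Use the backgrounds $\nu_\lambda=\lambda\delta_{1/4}+(1-\lambda)\delta_{3/4}$, with $\lambda$ uniform on $[0,1]$. Let $J$ count the predictions equal to $1/4$ in the whole bag. It is uniform on $\{1,\dots,K\}$ when $q=1/4$, and on $\{0,\dots,K-1\}$ when $q=3/4$.

Let $\mathbb E^J$ denote expectation for such a bag with all labels drawn from their predictions. Because the rule is shared, the law of $t$ under $\mathbb E^J$ does not depend on which instance is first. Put

$$H=\frac1K\sum_{J=1}^{K-1}\mathbb E^J[h_-h_+],\qquad\bar\Gamma=\int_0^1\{\Gamma(\nu_\lambda,\tfrac14)+\Gamma(\nu_\lambda,\tfrac34)\}\,d\lambda\ge2\gamma.$$

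Then

$$\frac{16}3\int_0^1\{B(\nu_\lambda,\tfrac14)-B(\nu_\lambda,\tfrac34)\}\,d\lambda=\frac H2+\frac{\mathbb E^Kh_--\mathbb E^0h_+}K.$$

The two boundary expectations are $16/3$ times the biases at $\nu_1$ and $\nu_0$. Every gain is $O(K^{-1/2})$ by Lemma A.1, so they are $O(\varepsilon K^{-1/2})$. Thus

$$H=O\big(\varepsilon(\bar\Gamma+K^{-3/2})\big).$$

Next, apply Lemma A.1 for each fixed $J$, using $\bar{\mathbb E}h_\pm^2\le2\,\mathbb E^Jh_\pm^2$. Averaging over $J$ gives

$$\bar\Gamma=O\big(\sqrt{H/K}+K^{-3/2}\big).$$

Together, the two bounds imply $\bar\Gamma=O(\varepsilon/K+K^{-3/2})$. This is $O(\varepsilon/K)$ because $K\ge1/\varepsilon^2$.

To attain the bound, take $\log t=\tau=c\varepsilon(N-s-q)/K$ for a small constant $c$. Since $|\tau|\le1$, the derivative of $w$ with respect to $\tau$ is bounded below. Hence $\Gamma=\Omega(c\varepsilon/K)$. When the first label is drawn from $q$, we have $\mathbb E\tau=0$, so $|B|=O(\mathbb E\tau^2)=O(c^2\varepsilon^2/K)$. Thus $|B|\le\varepsilon\Gamma$ for small $c$. $\square$

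## C. Proof of Proposition 3.3

Draw the first label $Y$ from $q$. The exact weight is the conditional mean of $Y$, so $B=0$ and $\Gamma=\operatorname{Var}(w)/(q(1-q))$. The variable $N-s-q$ has variance at most $K/4$ and covariance $q(1-q)$ with $w$. Cauchy–Schwarz gives $\Gamma\ge4q(1-q)/K\ge3/(4K)$. Applying Lemma A.1 to $w-q$ gives $\Gamma^2=O(\Gamma/K)$.

For (7), the event $\sigma^2<(K-1)/200$ has exponentially small probability. Outside this event, condition on the predictions and on $Y=y$. Then $\tau=\log t$ satisfies

$$\mathbb E\tau=\frac{y-1/2}{\sigma^2},\qquad\mathbb E\tau^2=\frac1{\sigma^2}+O(K^{-2}),\qquad\mathbb E\tau^3,\ \mathbb E\tau^4=O(K^{-2}).$$

Taylor's theorem gives

$$w=q+q(1-q)\{\tau+(\tfrac12-q)\tau^2\}+c_q\tau^3+O(\tau^4),\tag{13}$$

with $c_q$ bounded. Hence the conditional mean of $w$ is $q+q(1-q)(y-q)/\sigma^2+O(K^{-2})$. It follows that $B=O(K^{-2})$. Since $\sigma^2\le K/4$, we also have $\Gamma\ge3/(4K)-O(K^{-2})$. $\square$

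## D. Proof of Theorem 4.1

Write $p(x)=p(1|x)$. Here $\pi=1/5$, $v:=\pi(1-\pi)=4/25$, and $r:=\operatorname{Var}(p)/v=25/128$. Every prediction can be written uniquely as

$$q(x)=\pi+e+\lambda\,(p(x)-\pi).$$

The first fit has $e=0$ and $\lambda=1/K$. Consider the region $-0.1\le\lambda\le1.3$, $|e|\le A/K$, where the constant $A$ is chosen below. For large $K$, the predictions in this region are bounded away from 0 and 1.

Let $\bar y=N/K$. Given $X^{(1)}=x$,

$$\mathbb E(\bar y-\pi)=\frac{p(x)-\pi}K,\qquad\mathbb E(\bar q-\pi)=e.$$

Up to $O(K^{-2})$, the second moments of $\bar y-\pi$, $\bar q-\pi$, and $\bar y-\bar q$ are respectively

$$\frac vK,\qquad\frac{vr\lambda^2}K,\qquad\frac{v(1-2r\lambda+r\lambda^2)}K.$$

Their third absolute moments are $O(K^{-3/2})$, and the event $\bar y\notin[0.1,0.3]$ has exponentially small probability.

Outside that event, expand $\tau=\operatorname{logit}\bar y-\operatorname{logit}\bar q$ to second order about $\pi$, and substitute it into (13). The next iterate $q'$ satisfies

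$$\frac{q'(x)-q(x)}{q(x)(1-q(x))}=-\frac ev+\frac{(1-F(\lambda))(p(x)-\pi)}{Kv}+\frac{c(\lambda)}K+O(K^{-3/2}),\tag{14}$$

where $F(\lambda)=\lambda(1-2r\lambda+r\lambda^2)$. The function $c$ is bounded and depends on neither $x$ nor $A$. Only the remainder depends on $A$.

Since $\mathbb E\,q(1-q)=v(1-r\lambda^2)+O(1/K)$, averaging $q'-q$ over $x$ gives $|e'|\le|e|/2+c_1/K$ for large $K$, with $c_1$ independent of $A$. We take $A=2c_1$, so that $|e|\le A/K$ is preserved.

Now let $\xi=\operatorname{logit}q(a)-\operatorname{logit}q(b)$. Taking the difference of (14) at the two instances gives

$$\xi'-\xi=\frac{3(1-F(\lambda))}{8Kv}+O(K^{-3/2}).\tag{15}$$

In the region considered, $\xi$ differs by $O(1/K)$ from a fixed smooth function of $\lambda$ whose derivative is positive. Also, $F'\ge1-4r/3>0$ and $F(1.22)<1<F(1.24)$.

Thus $\xi$ increases by $\Omega(1/K)$ per round when $\lambda\le1.22$, decreases when $\lambda\ge1.24$, and always changes by $O(1/K)$. For large $K$, the iterates remain in the region, and after $O(K)$ rounds they stay in $1.21<\lambda<1.25$.

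There $q(a)=1/5+\lambda/4+e>1/2$ and $q(b)<1/2$. The decision at $a$ is wrong, and the excess error is $\frac13(1-2\cdot\frac9{20})=\frac1{30}$. $\square$

## E. Proof of Theorem 4.2

Let $\Phi_K(q)$ be the expected minimum in (5), and let $\pi$ be the class prior. Joint convexity of KL shows that $\Phi_K$ is convex. It is also lower semicontinuous.

**Lemma E.1.** *Population training converges to a minimizer $q^K$ of $\Phi_K$, and $\mathbb E\,q^K(\cdot|X)=\pi$.*

*Proof.* Let $q^*$ be any minimizer, with optimal weights $w^*$. For fixed weights, (2) is the unique best prediction. Hence $q^*$ is the conditional mean of $w^*$, and the count constraints give $\mathbb Eq^*=\pi$.

Put $D_i=\mathbb E_x\mathrm{KL}(q^*\|q_i)$, and let $w^i$ be the weights computed from $q_i$. The Pythagorean inequality for the projection (5), followed by joint convexity, gives

$$\Phi_K(q^*)+KD_i=\mathbb E\sum_k\mathrm{KL}\big(w_k^*\|q_i(\cdot|X^{(k)})\big)\ge\Phi_K(q_i)+\mathbb E\sum_k\mathrm{KL}(w_k^*\|w_k^i)\ge\Phi_K(q_i)+KD_{i+1}.$$

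Thus $D_i$ is nonincreasing and $\Phi_K(q_i)\to\min\Phi_K$. Every limit point is a minimizer. Choosing one as $q^*$ gives $D_i\to0$. $\square$

Let $L_0^2(\pi)$ be the space of centered functions of the label. Define operators from this space to $L^2(p(x))$ by

$$(P\varphi)(x)=\sum_yp(y|x)\varphi(y),\qquad(Q\varphi)(x)=\sum_yq(y|x)\varphi(y).$$

**Lemma E.2.** *If $q$ is positive and $\mathbb Eq=\pi$, then $\Phi_K(q)\to\frac12\operatorname{tr}(\Sigma^{-1}V)$, where*

$$\Sigma=I-Q^*Q,\qquad V=I-P^*Q-Q^*P+Q^*Q.$$

*Proof.* By convex duality, the minimum in (5) equals

$$\sup_{\varphi\in L_0^2(\pi)}\sum_k\Big\{\frac{\varphi(Y^{(k)})}{\sqrt K}-\log\sum_yq(y|X^{(k)})e^{\varphi(y)/\sqrt K}\Big\}.$$

By Taylor's theorem, the central limit theorem, and the law of large numbers, the objective converges in distribution, uniformly on compact sets, to $\langle\varphi,Z\rangle-\frac12\langle\varphi,\Sigma\varphi\rangle$ with $Z\sim\mathcal N(0,V)$. Positivity of $q$ gives $\Sigma\succ0$. By concavity, the supremum converges in distribution to $\frac12\langle Z,\Sigma^{-1}Z\rangle$.

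It remains to check uniform integrability. Let $\xi$ be the count vector minus $\sum_kq(\cdot|X^{(k)})$. If $\|\xi\|_\infty\le K\min q$, the feasible weights $q(\cdot|X^{(k)})+\xi/K$ have cost $O(\|\xi\|^2/K)$. Otherwise, the cost is at most $K\log(1/\min q)$, which is again $O(\|\xi\|^2/K)$. The constants here depend on $q$. Since $\mathbb E\|\xi\|^4=O(K^2)$, the claim follows. $\square$

We now minimize this limit. Put

$$D=(I-P^*P)^{1/2},\qquad H=(I+D)/2,\qquad Q_\infty=P(I+D)^{-1}.$$

The operator $P(P^*P)^j$ represents $p^{(j)}$, and the generating function of the Catalan numbers gives

$$\frac1{1+\sqrt{1-\omega}}=\sum_{j\ge0}\frac{\omega^j}{2^{2j+1}(j+1)}\binom{2j}j\qquad(0\le\omega\le1).$$

Hence $Q_\infty$ represents (8). The coefficients sum to 1, and the first is $1/2$. Therefore $q^\infty$ is a prediction with mean $\pi$, and $q^\infty\ge p/2>0$.

Define the stacked operators

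$$U=\begin{pmatrix}P-Q\\D\end{pmatrix},\qquad W=\begin{pmatrix}P/2\\H\end{pmatrix}.$$

They satisfy $U^*U=V$ and $W^*W=H$. Expanding the squares gives the identity

$$\operatorname{tr}(\Sigma^{-1}V)=\operatorname{tr}D+\|(Q-Q_\infty)H^{1/2}\|_{\rm HS}^2+\|U\Sigma^{-1/2}-W\Sigma^{1/2}\|_{\rm HS}^2.$$

At $Q=Q_\infty$, we have $\Sigma=DH^{-1}$ and $U=W\Sigma$, so both squares vanish. Thus $q^\infty$ is the unique minimizer of the limit.

Finite convex functions that converge pointwise on a relatively open convex set converge locally uniformly. Apply this on the positive predictions with mean $\pi$. For every small relative ball around $q^\infty$ and all large $K$, the value of $\Phi_K$ on its boundary exceeds the value at its center. Convexity and Lemma E.1 place $q^K$ inside the ball. Hence $q^K\to q^\infty$.

Each singular value $\rho$ of $P$ is replaced by $\rho/(1+\sqrt{1-\rho^2})$. Full support implies $\rho<1$, so $q^\infty=p$ only if $P=0$, which means independence.

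Finally, $q^\infty\ge p/2$ gives $\mathbb E_x\mathrm{KL}(p\|q^\infty)\le\log2$. For sharpness, let $x$ be a uniformly random $L$-element subset of the classes, and let its label be uniform on $x$. Then $P^*P=\rho^2I$, with $\rho^2=(C-L)/(L(C-1))$. Formula (8) gives

$$q^\infty=\lambda p+\frac{1-\lambda}C,\qquad\lambda=\frac1{1+\sqrt{1-\rho^2}}.$$

The excess cross-entropy is $-\log(\lambda+(1-\lambda)L/C)$, which tends to $\log2$ as $L\to\infty$ and $L/C\to0$. Adding a small amount of uniform label noise gives full support and, by continuity of (8), changes this value arbitrarily little. $\square$
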